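# Lyapunov Control of the Quantum Liouville Equation from Every Initial State: A Level-Crossing Criterion for Generic Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lyapunov control of a closed quantum system normally leaves exceptional initial states that never approach the target. This paper determines when a continuous time-independent feedback can remove all of them, for generic $N$-level systems with $N\ge3$ and no prescribed bound on the fields. Such a feedback exists if and only if the target is stationary for some constant field and each pair of adjacent energy levels crosses at some constant field. The target may be pure or mixed, but not maximally mixed. Necessity holds for every system. One control never suffices, and generically two do not. Sufficiency is proved for almost every internal Hamiltonian, provided all nonzero real combinations of three of the control Hamiltonians have simple spectrum. The Lyapunov function is obtained from the mean energy by moving all its critical points into the target along a curve of stationary states. The target attracts every unitarily equivalent state, and for topological reasons it is not Lyapunov stable. For a spin in a three-axis field the crossing condition holds automatically.

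## 1. Introduction

Lyapunov control computes the fields applied to a quantum system from its current state, so that a chosen function decreases. By LaSalle's principle the state approaches an invariant set on which the decrease stops. The convergence problem is to reduce this set to the target. For the quantum Liouville equation, the closest earlier results are the following.

I) If the internal Hamiltonian is strongly regular and the control Hamiltonians are fully connected, a stationary target can be made to attract almost every unitarily equivalent state. The other diagonal states remain rest points (Altafini, 2007; Wang & Schirmer, 2010). The state space is a compact manifold, so no continuous feedback gives global asymptotic stability (Bhat & Bernstein, 2000). This does not exclude global convergence alone: the flow of $\dot z=z^2$ takes every point of the Riemann sphere to $0$.

II) Implicit Lyapunov control adds a state-dependent perturbation to the fields in order to treat degenerate cases (Beauchard et al., 2007). Cong, Meng and Liu (2012) applied it to the Liouville equation with several controls, and claimed convergence from every initial state unitarily equivalent to the target. They argued that a perturbation which vanishes only at the target keeps all other states moving. A state can, however, be at rest in a nonzero field. Theorem 2 below shows that the claim fails for every single-control system, including their example. The question remains for which systems their objective can be met.

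III) Crossings of energy levels are a known resource for open-loop control. Conical crossings permit adiabatic transfers, and a conically connected spectrum implies controllability (Boscain et al., 2012, 2015).

The main result of this paper is that level crossings also decide the feedback question. Let $N\ge3$, let the fields be unconstrained, and let the target not be maximally mixed. For almost every system, a continuous feedback that converges from every unitarily equivalent state exists exactly when the target is stationary for some field and all $N-1$ spectral gaps close somewhere in the space of fields. The Hamiltonian that holds the target may be degenerate. With three controls, both outcomes occur on open sets of three-level systems, up to null sets, so controllability does not decide the question. The result is an existence theorem and gives no rate of convergence.

The proof uses the damping method of Jurdjevic and Quinn (1978) and the deformation of weak Lyapunov functions into strict ones (Faubourg & Pomet, 2000). Moving along a path of steady states is familiar from open-loop control (Coron & Trélat, 2004). Pushing critical points off an open manifold is a classical device in topology (Hirsch, 1961). The new step makes this device compatible with having few controls. We construct a feedback whose flow is exactly periodic near a whole curve of stationary states, and move the critical points by a map that commutes with this flow.

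Section 2 describes the problem. Section 3 constructs the control laws. Section 4 proves convergence, the obstruction and the criterion. Section 5 gives examples, and Section 6 concludes.

## 2. Description of Problem

Let $N\ge3$ and let $H_0,\dots,H_r$ be Hermitian $N\times N$ matrices. The system is
$$i\dot\rho=[H(u),\rho],\qquad H(u)=H_0+\sum_{k=1}^ru_kH_k,\qquad u\in\mathbb R^r.\tag{1}$$
The target $\rho_f$ is a density matrix other than $I/N$. Its unitary orbit $\mathcal O$ is a compact connected manifold of even dimension $n=2m\ge4$. A continuous feedback $u:\mathcal O\to\mathbb R^r$ is *globally convergent* if every closed-loop solution in $\mathcal O$ tends to $\rho_f$. The control objective is to find one.

Put $X_k(\rho)=-i[H_k,\rho]$. For a feedback $g$ and a function $V$, write
$$Z_g=X_0+\sum_kg_kX_k,\qquad b_V=(X_1V,\dots,X_rV).\tag{2}$$
Smooth means $C^\infty$. A piece of trajectory is a solution on an interval of positive length, possibly a constant one.

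Let $\lambda_1(u)\le\dots\le\lambda_N(u)$ be the eigenvalues of $H(u)$. Gap $j$ *closes* if $\lambda_j(u)=\lambda_{j+1}(u)$ for some $u$. The set of *equilibria* is
$$\mathcal E=\{(\rho,u)\in\mathcal O\times\mathbb R^r:[H(u),\rho]=0\},\tag{3}$$
and $\rho$ is *stationary* if $(\rho,u)\in\mathcal E$ for some $u$.

Let $\dot\xi=A\xi+Bz$ be the linearization at an equilibrium. Take a joint eigenbasis $\phi_j$ of $H(u)$ and $\rho$, with $\rho\phi_j=a_j\phi_j$. A tangent vector has entries $\xi_{jl}$ for $a_j\ne a_l$, and
$$(A\xi+Bz)_{jl}=-i(\lambda_j-\lambda_l)\xi_{jl}-i(a_l-a_j)\,h_{jl}\cdot z,\qquad h_{jl}=\big(\langle\phi_j|H_k|\phi_l\rangle\big)_{k=1}^r.\tag{4}$$
An equilibrium is *regular* if $(A,B)$ is controllable and $\operatorname{rank}B\ge3$. The regular equilibria form an open subset of $\mathcal E$. It is an $r$-dimensional manifold with tangent space $\{A\xi+Bz=0\}$, and its projection to $\mathcal O$ has rank equal to $\operatorname{rank}B$.

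We use the Hautus test and pole placement (Sontag, 1998), the linearization and tubular neighborhood theorems for compact group actions (Bredon, 1972), and the dimension theory and curve selection lemma for semialgebraic sets (Bochnak et al., 1998).

## 3. Design of control laws

In this section we assume that there is a constant field $u^0$ with the following properties.

i) $H(u^0)$ is strongly regular: the differences $\lambda_j-\lambda_l$, $j\ne l$, are pairwise distinct.

ii) In its eigenbasis, the components of each $h_{jl}$, $j\ne l$, span $\mathbb C$ over $\mathbb R$.

iii) All equilibria $(p,u^0)$ lie in one connected component $\mathcal R$ of the set of regular equilibria, and the closure of $\mathcal R$ contains an equilibrium $(\rho_f,u^f)$.

We speak of the *regular case* if $(\rho_f,u^f)\in\mathcal R$, and of the *boundary case* otherwise.

Let $\Sigma$ be the finite set of states in $\mathcal O$ that commute with $H(u^0)$. The conditions are open in $u^0$, and $B\ne0$ on $\Sigma$, so after a small change of $u^0$ we have $\rho_f\notin\Sigma$. The mean energy $V_0(\rho)=\operatorname{tr}(H(u^0)\rho)$ has critical set $\Sigma$. Its Hessian at each of these points is a sum of nonzero multiples of the $|\xi_{jl}|^2$.

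The control will have the form $u=\gamma+v$. The design has three parts:

1. Join the points of $\Sigma$ to $\rho_f$ by a curve of stationary states.
2. Choose the perturbation $\gamma$ so that its flow is periodic near the curve and conserves a modified energy there.
3. Move the critical points along the curve into the target, and let $v$ damp the resulting function.

We begin with three tools.

**Lemma 1:** Let $g$ be smooth, and let $Z_g$ vanish at a point where $(A,B)$ is controllable. This point has a neighborhood with the following property. If $V$ is smooth on an open subset of it, $Z_gV=0$, and $b_V=0$ on a piece of trajectory of $Z_g$, then $dV=0$ on that piece.

**Proof:** Since $Z_gV=0$, we have $Z_g^j(X_kV)=(\operatorname{ad}_{Z_g}^jX_k)V$. These functions vanish on the piece. At the given point, $\operatorname{ad}_{Z_g}^jX_k$ is the $k$-th column of $(-A-B\,dg)^jB$. Hence these vector fields span the tangent space there and nearby. □

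Let $\theta$ be a real covector with $\theta B\ne0$, and choose $F$ with $\theta(A+BF)=0$. The *reduced pair* consists of $A+BF$ restricted to $\ker\theta$ and $B$ restricted to $\ker\theta B$. Its controllability is an open condition, independent of $F$ and of the scaling of $\theta$.

If $(A,B)$ is controllable and the reduced pair is not, there are $\mu\in\mathbb C$ and a complex covector $\eta$ with
$$\eta B=0,\qquad\eta(\mu-A)=\theta.\tag{5}$$
Indeed, the Hautus test gives $\eta\notin\mathbb C\theta$ with $\eta(\mu-A-BF)\in\mathbb C\theta$ and $\eta B\in\mathbb C\theta B$. Subtracting a multiple of $\theta$ makes $\eta B=0$. Then $\eta(\mu-A)\ne0$ by controllability, and we rescale $\eta$.

Call a real linear map *standard* if it is diagonalizable over $\mathbb C$ with eigenvalues $0,0,\pm i,\dots,\pm(m-1)i$.

**Lemma 2:** Let $\alpha$ be a smooth local feedback, and let $\Gamma$ be a set of zeros of $Z_\alpha$ at which the linearization $A_\alpha$ of $Z_\alpha$ is standard. Assume one of the following.

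(a) $\Gamma$ is a point at which $(A,B)$ is controllable.

(b) $\Gamma$ is an embedded open arc, and $Z_\alpha V=0$ near $\Gamma$ for a smooth $V$. Along $\Gamma$, $b_V\ne0$ and the reduced pair for $\theta=dV$ is controllable.

Then there is a smooth feedback near $\Gamma$ that has a $2\pi$-periodic flow and agrees with $\alpha$ to first order along $\Gamma$. In case (b) it conserves $V$. If the flow of $Z_\alpha$ is already $2\pi$-periodic near a point of $\Gamma$, the new feedback equals $\alpha$ near that point.

**Proof:** In case (a) put $\beta=I$. In case (b) let $\beta(\rho)$ be the orthogonal projection of $\mathbb R^r$ onto $b_V(\rho)^\perp$. Apply the control $\alpha(\rho)+\beta(\rho)w(t)$, where $w$ is an $\mathbb R^r$-valued trigonometric polynomial of degree less than $m$. In case (b) this control conserves $V$.

Let $\mathcal P$ be the set of pairs $(\rho,w)$ near $\Gamma\times\{0\}$ for which the solution from $\rho$ returns to $\rho$ at time $2\pi$. It is defined by $n$ equations in case (a) and by $n-1$ equations in case (b). Let $s$ parametrize $\Gamma$. Since $e^{2\pi A_\alpha}=I$, the differential of the equations along $\Gamma\times\{0\}$ is
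$$(\xi,w)\longmapsto L_sw=\int_0^{2\pi}e^{-tA_\alpha}B\beta w(t)\,dt.\tag{6}$$
The entries of $e^{-tA_\alpha}$ are trigonometric polynomials of degree less than $m$. So the range of $L_s$ is the whole controllable subspace of $(A_\alpha,B\beta)$. This is the tangent space of $\mathcal O$ in case (a) and $\ker dV$ in case (b). Hence $\mathcal P$ is a manifold, with tangent space $T\mathcal O\times\ker L_s$ along $\Gamma\times\{0\}$.

Time translation is a smooth circle action on $\mathcal P$ that fixes $\Gamma\times\{0\}$. It preserves $\ker L_s$, so it commutes with the $L^2$-orthogonal projection $\Pi_s$ onto $\ker L_s$. Extend $s$ smoothly to $\mathcal P$ and average it to obtain an invariant function $\bar s$.

The equation $\Pi_{\bar s}w=0$ takes values in $\ker L_{\bar s}$, and its differential along $\Gamma\times\{0\}$ is $(\xi,w)\mapsto w$. It therefore defines an invariant submanifold of $\mathcal P$ with tangent space $T\mathcal O\times\{0\}$. Near $\Gamma$ this submanifold is the graph of a smooth map $\rho\mapsto w_\rho$, which vanishes on $\Gamma$ together with its differential.

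The flow of the feedback $\alpha(\rho)+\beta(\rho)w_\rho(0)$ is the projection of the circle action. Where the flow of $Z_\alpha$ is already periodic, the points $(\rho,0)$ belong to the graph, so $w_\rho=0$. □

**Lemma 3:** Let $(A(s),B(s))$, $0\le s\le1$, be a smooth family of controllable pairs on $\mathbb R^{2m-1}$. Suppose that smooth matrices $F(s)$ are given near both endpoints, such that $A+BF$ has the eigenvalues $0,\pm i,\dots,\pm(m-1)i$. Then there is such a family on $[0,1]$ that agrees with the given ones near the endpoints.

**Proof:** By the Hautus test, the complex solutions of
$$(ij-A)\xi_j=Bz_j,\qquad j=1,\dots,m-1,$$
form a vector bundle over $[0,1]$. Call a solution *good* if the $\xi_j$ and their conjugates are independent. The given $F$ provide good sections near the endpoints, with $z_j=F\xi_j$.

Conversely, a good solution defines $F$ on a real hyperplane. This hyperplane is invariant under $A+BF$, so it does not contain the range of $B$. The extensions of $F$ that make the last eigenvalue zero thus form a nonempty affine space, and they can be patched by a partition of unity.

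It remains to join two good sections. The good solutions form an open set, so a good path in one fiber can be traversed over a short interval of $s$. It is therefore enough that the good solutions be nonempty and connected in each fiber. We show that their complement, which is algebraic, has codimension at least two.

Suppose that $\xi_1,\dots,\xi_{j-1}$ and their conjugates are independent. Their real span is invariant after feedback. The quotient is a controllable pair $(A',B')$ of dimension $d\ge3$. Put $q=\operatorname{rank}B'\ge1$. Since $ij$ is not an eigenvalue on the span, the image of $\xi_j$ ranges over the whole space
$$K=\{\xi:(ij-A')\xi\in\operatorname{im}B'\},$$
which has real dimension $2q$.

Independence fails at step $j$ when this image is a complex multiple of a real vector. The real vectors in $K$ form the space $R=\{y\in\operatorname{im}B':A'y\in\operatorname{im}B'\}$. There are three cases.

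- If $R=0$, failure has codimension $2q\ge2$.
- If $1\le\dim R<q$, it has codimension $2q-\dim R-1\ge q\ge2$.
- If $\dim R=q$, controllability gives $q=d$, and the codimension is $d-1\ge2$. □

We now prepare the system near each $p\in\Sigma$.

**Lemma 4:** At $(p,u^0)$ there are smooth paths of maps $A_\tau=A+BF_\tau$ and nondegenerate quadratic forms $Q_\tau$, $0\le\tau\le1$, such that the flow of $A_\tau$ conserves $Q_\tau$. Moreover $F_0=0$, the form $Q_0$ is the quadratic part of $V_0$, the map $A_1$ is standard, and $Q_1$ is definite on $\ker A_1$.

**Proof:** By i) and (4), the tangent space is a sum of planes $E_1,\dots,E_m$ that $A$ rotates with frequencies $0<\omega_1<\dots<\omega_m$. The form $Q_0$ is a sum of definite invariant forms on them. Let $\pi$ be the projection onto $E_1$ along the other planes. By ii), $\pi B$ has a right inverse $G$.

For $0\le t\le1$, the map $A-tBGA\pi$ equals $A$ on $E_2,\dots,E_m$ and induces $(1-t)A|_{E_1}$ on the quotient. The two spectra are disjoint. So there is a smoothly varying invariant plane that $\pi$ maps onto $E_1$. On it we use the pullback of $Q_0|_{E_1}$, and on the other planes we keep $Q_0$. At $t=1$ the varying plane is the kernel.

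The quotient by this kernel is controllable and has simple spectrum, so it is controllable from one input direction. Single-input pole placement moves its frequencies linearly from $\omega_2,\dots,\omega_m$ to $1,\dots,m-1$. They stay distinct and positive. Thus the spectral planes vary smoothly, and the definite invariant forms on them can be continued smoothly. Concatenate the two paths and reparametrize. □

Lemma 2(a) gives a feedback $g_p$ near $p$, with $g_p(p)=u^0$, whose flow is periodic and has linearization $A_1$. Choose coordinates $x$ centered at $p$ in which this flow is $e^{tA_1}$, and a Euclidean norm that it preserves. The function $V_p=V_0(p)+Q_1(x)$ is conserved, and the plane $\ker A_1$ consists of rest points.

Take a short segment through $p$ in this plane, with direction $e$. Along it, $dV_p$ is a multiple of $\theta=Q_1(e,\cdot)$. We have $\theta A_1=0$ and $\theta(e)\ne0$, and the map $e\mapsto\theta B$ is injective by controllability.

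Suppose that (5) holds at $p$. Then $\eta(\mu-A_1)=\theta$, and evaluation at $e$ gives $\mu\ne0$. So $\eta-\theta/\mu$ is a left eigenvector of $A_1$ for $\mu$, and its product with $B$ is $-\theta B/\mu\neq0$. The nonzero eigenvalues of $A_1$ are simple, so this happens for only finitely many directions $e$. Choose another direction. By openness, the reduced pair for $dV_p$ is controllable at all points of the segment close to $p$, other than $p$.

Lift these segments to $\mathcal R$ by $g_p$, and join them into one smooth path $(c(s),\bar u(s))$, $s\in\mathbb R$, in $\mathcal R$. In the regular case, let the path pass through $(\rho_f,u^f)$. In the boundary case, let it tend to $(\rho_f,u^f)$ as $s\to+\infty$, which is possible by curve selection. Let the remaining ends converge in $\mathcal R$.

The projection $\mathcal R\to\mathcal O$ has rank at least three. Hence each of the conditions $c'(s)=0$, $c(s)=c(s')$ and $c(s)=\rho_f$ imposes at least three equations on at most two parameters. By general position, keeping the prescribed pieces and the limit at the target, we may assume that $c$ is an embedding and that the closure of $\Gamma=c(\mathbb R)$ is a simple arc. In the boundary case, $\rho_f\notin\Gamma$.

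Next we glue the functions $V_p$ to $V_0$.

**Lemma 5:** There are a smooth function $W$ and a smooth feedback $g$ on $\mathcal O$, and arbitrarily small closed balls $D_p$ centered at the points $p\in\Sigma$, such that $(W,g)=(V_p,g_p)$ on $D_p$ and $Z_gW<0$ outside these balls.

**Proof:** Suppose that a feedback $\alpha$, with flow $\varphi_t$, conserves a function $U$. Put
$$M=\int_0^1|b_U\circ\varphi_t|^2dt,\qquad S=-\int_0^1(1-t)|b_U\circ\varphi_t|^2dt.\tag{7}$$
Then $Z_\alpha S=|b_U|^2-M$. Let $0\le\chi\le1$ be a conserved function with $|b_{\chi S}|^2\le CM$. Set $U^\varepsilon=U+\varepsilon\chi S$ and $\alpha^\varepsilon=\alpha-\chi b_{U^\varepsilon}$. We have $|b_U|^2\le2|b_{U^\varepsilon}|^2+2\varepsilon^2CM$. So for small $\varepsilon>0$, depending only on $C$,
$$Z_{\alpha^\varepsilon}U^\varepsilon=\chi\big(\varepsilon|b_U|^2-\varepsilon M-|b_{U^\varepsilon}|^2\big)\le-\tfrac12\varepsilon\chi M.\tag{8}$$

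We use (8) three times, with the same $\varepsilon$.

1. Apply it with $\chi=1$ to the linear systems $(A_\tau,B)$ and the forms $Q_\tau$. By Lemma 1, $M$ is positive definite, uniformly in $\tau$.

2. Apply it with $\chi=1$ to $(V_0,u^0)$. Along this flow,
$$b_{V_0}=-i\sum_{j\ne l}(\lambda_j-\lambda_l)h_{jl}\,\rho_{lj}(0)\,e^{i(\lambda_j-\lambda_l)t}.$$
So i) and ii) give $M>0$ off $\Sigma$. Near $\Sigma$, $M$ is comparable to $|x|^2$ by the first application, and $dS=O(|x|)$.

3. Apply it to $(V_p,g_p)$ near $p$. Here either $\chi=1$, or $\chi$ is a radial function that vanishes exactly on $D_p$ and equals one outside the ball of twice the radius. By scaling one fixed profile, we keep $|x||d\chi|$ bounded. Thus $C$ does not depend on the radius of $D_p$.

For $\chi=1$, the second and third applications have the leading terms of the first at $\tau=0$ and $\tau=1$. Interpolating the remainders linearly gives smooth families $(U_\tau,\alpha_\tau)$ that join them. Near $p$ these satisfy $Z_{\alpha_\tau}U_\tau\le-c_0|x|^2$ with a fixed $c_0>0$.

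Substitute $\tau=\tau(x)$, equal to zero outside a small ball and to one near $p$. Taking a slowly varying function of $\log|x|$ makes $|x||d\tau|\le\delta$ for any given $\delta>0$. Since $\partial_\tau U_\tau=O(|x|^2)$ and $Z_{\alpha_\tau}=O(|x|)$, the substitution adds only $O(\delta|x|^2)$ to the derivative. For small $\delta$ the derivative remains negative off $p$. Finally, insert the cutoff $\chi$ inside the region $\tau=1$. □

Take the balls so small that Lemma 1 applies in them and that $\overline\Gamma\cap D_p$ lies in the segment through $p$. Then the pair $(W,g)$ has the following property.

**(P)** $Z_gW\le0$, the critical set of $W$ is $\Sigma$, and every piece of trajectory of $Z_g$ on which $Z_gW$ and $b_W$ vanish lies in $\Sigma$.

Property (P) survives any change that keeps $Z_gW\le0$,keeps the set $\{b_W=0\}$, and keeps $g$ and $dW$ on that set.

**Lemma 6:** After a change of $(W,g)$ that preserves (P), we have $b_W\ne0$ on $\overline\Gamma\setminus\Sigma$, and there is a smooth feedback $\tilde g$ near $\Gamma$ with these properties. Its flow is $2\pi$-periodic and conserves $W$. It satisfies $\tilde g(c(s))=\bar u(s)$, and it equals $g$ near $\Sigma$.

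**Proof:** If $b_W=0$ at a stationary state, then $Z_gW$ does not depend on the field there, so it is zero. If the state is in $\overline\Gamma$, it therefore lies in some $D_p$ and is a zero of $Z_g$. By (P) it is in $\Sigma$.

*Step 1: controllable reduced pairs.* At a point of $\Gamma$, put $K_\mu=\{\xi:(\mu-A)\xi\in\operatorname{im}B\}$ in the complexified tangent space. Its dimension is $\operatorname{rank}B\ge3$.

If $\mu$ is not real, then $\dim(K_\mu+K_{\bar\mu})\ge4$. Indeed, $K_\mu=K_{\bar\mu}$ would force $K_\mu=\operatorname{im}B$. This space would be $A$-invariant, and hence of dimension $n\ge4$.

Equation (5) implies that the real covector $\theta$ annihilates $K_\mu+K_{\bar\mu}$. For real $\mu$, this imposes at least three independent linear equations on $\theta$, with two parameters $(s,\mu)$. For nonreal $\mu$ it imposes at least four, with three real parameters. Locally these equations can be chosen smoothly, since $[\mu-A\ \ B]$ is onto.

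By Sard's theorem, for almost every Hermitian $Y$ the differential of $W+\operatorname{tr}(Y\rho)$ satisfies (5) nowhere on $\Gamma$. For almost every $Y$, the restriction of this function to $\Gamma$ also has only nondegenerate critical points.

Choose a short open subarc $J_p$ around each $p$ such that, on $\overline{J_p}\setminus\{p\}$, the reduced pair for $dW$ is controllable and $(W\circ c)'\ne0$. Let $\psi$ be a cutoff supported in $\{b_W\ne0\}$ and equal to one near $\overline\Gamma\setminus\bigcup J_p$. Add $\psi\operatorname{tr}(Y\rho)$ to $W$, with $Y$ small and generic. Subtract $Z_g(\psi\operatorname{tr}(Y\rho))\,b_W/|b_W|^2$ from $g$, using the new $b_W$.

This leaves $Z_gW$ and $\{b_W=0\}$ unchanged and preserves (P). The reduced pair is now controllable on all of $\Gamma\setminus\Sigma$, and the zeros of $(W\circ c)'$ are isolated.

*Step 2: standard linearizations.* Extend $\bar u$ to a smooth feedback $\alpha$ near $\Gamma$ that equals $g_p$ near each $p$. Subtracting $(Z_\alpha W)b_W/|b_W|^2$ away from $\Sigma$, we may assume $Z_\alpha W=0$. With $\theta=dW$, we then have $A_\alpha c'=0$ and $\theta A_\alpha=0$.

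We seek a smooth $F(s)$, zero near $\Sigma$, such that
$$Fc'=0,\qquad\theta BF=0,\qquad A_\alpha+BF\text{ is standard}.$$
Near $\Sigma$, the choice $F=0$ works.

Near any other zero of $\theta(c')$, choose a smooth vector $e(s)$ with $\theta(e)=1$. The Hautus test at zero for the reduced pair lets us modify $e$ by an element of $\ker\theta$ so that $A_\alpha e=-Bz$ with $\theta Bz=0$. Set $Fe=z$ and $Fc'=0$. The quotient by the plane spanned by $c'$ and $e$ is a quotient of the reduced pair, so it is controllable. Place its poles at $\pm i,\dots,\pm(m-1)i$, smoothly for nearby $s$. This gives a local solution.

Where $\theta(c')\ne0$, the tangent space is $\mathbb Rc'\oplus\ker\theta$. The requirement there is that the reduced pair be given the eigenvalues $0,\pm i,\dots,\pm(m-1)i$. Local solutions exist by pole placement. Lemma 3, applied on consecutive compact intervals, joins all the local solutions.

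Choose an $\mathbb R^r$-valued function $f$ that vanishes on $\Gamma$ and near $\Sigma$, with $df=F$ along $\Gamma$. Add its orthogonal projection onto $b_W^\perp$ to $\alpha$. The new feedback conserves $W$ and has standard linearization along $\Gamma$.

*Step 3: exact periodicity.* Apply Lemma 2(b) to each component of $\Gamma\setminus\Sigma$. Along the parts close to $p$, the resulting feedbacks coincide with $g_p$. Together with the $g_p$, they therefore define $\tilde g$ on a neighborhood of $\Gamma$. □

We can now define the Lyapunov function and the control laws.

The flow of $Z_{\tilde g}$ is a circle action that fixes $\Gamma$. So $\Gamma$ has arbitrarily thin invariant tubular neighborhoods $\mathcal N$, with coordinates $(s,y)\in\mathbb R\times\mathbb R^{n-1}$, in which the action fixes $s$ and is a fixed orthogonal representation on $y$. Take $\mathcal N$ so thin that Lemma 1 applies to $Z_{\tilde g}$ throughout, and that $\tilde g=g$ on $\mathcal N\cap\{b_W=0\}$.

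*Regular case.* Put $\rho_f$ at the origin, and choose $L$ so that $\Sigma$ lies in $|s|<L$. Let $0\le\chi(s,|y|^2)\le1$ be smooth with compact support $\mathcal C$. Require that $\chi=1$ on $\{|s|\le L,\ y=0\}$ and that $L|\partial_s\chi|<1$. Off the origin, define
$$\sigma(s,y)=s+L\chi(s,|y|^2)\frac{s}{\sqrt{s^2+|y|^2}}.\tag{9}$$
Then $\partial_s\sigma>0$ and $|\sigma(s,0)|>L$.

*Boundary case.* Let the tube become so thin as $s\to+\infty$ that $\rho\to\rho_f$ and $\tilde g\to u^f$ uniformly in $y$. Since $Z_{\tilde g}=0$ on $\Gamma$, we can also require that $\rho_f\notin\mathcal N$ and $\|Z_{\tilde g}(\rho)\|\le\|\rho-\rho_f\|$ on $\mathcal N$.

Near $\rho_f$, use a cutoff to replace $g$ by $u^f-(Z_{u^f}W)b_W/|b_W|^2$, which conserves $W$. This preserves (P) and makes $g(\rho_f)=u^f$.

Translate $s$ so that $\Sigma$ lies in $s>0$. Choose a smooth $\sigma_0<0$ with $\sigma_0'>0$ and $\sigma_0(s)=s$ for $s\le-1$. Choose a smooth $0\le\chi\le1$ with $\chi(0)=1$ and $\chi=0$ on $[1,\infty)$. Define
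$$\sigma(s,y)=(1-\chi(|y|^2))s+\chi(|y|^2)\sigma_0(s),\qquad\mathcal C=\{s\ge-1,\ |y|\le1\}.\tag{10}$$
Then $\partial_s\sigma>0$ and $\sigma(s,0)<0$.

In both cases, $(s,y)\mapsto(\sigma(s,y),y)$ is a local diffeomorphism that commutes with the circle action. It is the identity outside $\mathcal C$, and its image misses $\Sigma$. The set $\mathcal C$ contains $\Sigma$, and $\mathcal C\setminus\{\rho_f\}$ is closed in $\mathcal O\setminus\{\rho_f\}$. The Lyapunov function is
$$V(s,y)=W(\sigma(s,y),y)\ \text{ on }\mathcal N\setminus\{\rho_f\},\qquad V=W\ \text{ elsewhere in }\mathcal O\setminus\{\rho_f\}.\tag{11}$$
It is smooth and bounded on $\mathcal O\setminus\{\rho_f\}$, and it has no critical point there.

Let $0\le\psi\le1$ be a smooth cutoff equal to one on an open neighborhood $\mathcal N'$ of $\mathcal C$. Take its support compact in $\mathcal N$ in the regular case, and inside $\{s\ge-2,\ |y|\le2\}$ in the boundary case. The control laws are
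$$u=\gamma+v,\qquad\gamma=(1-\psi)g+\psi\tilde g,\qquad v=-\kappa\,b_V,\qquad u(\rho_f)=u^f.\tag{12}$$
Here $\kappa>0$ is smooth off $\rho_f$ and decays so fast that $v$ extends smoothly by zero at $\rho_f$. To obtain it, sum a partition of unity of $\mathcal O\setminus\{\rho_f\}$ with compact supports, using sufficiently small positive coefficients.

## 4. Convergence analysis

**Theorem 1:** Under conditions i)–iii), the feedback (12) is continuous on $\mathcal O$ and smooth off $\rho_f$. In the regular case it is smooth everywhere. The closed loop has unique solutions, and every solution tends to $\rho_f$.

**Proof:** Continuity and smoothness follow from the construction. In both cases $\|Z_u(\rho)\|\le C\|\rho-\rho_f\|$. By Gronwall's inequality no solution reaches or leaves $\rho_f$ in finite time, so solutions are unique.

On $\mathcal N'\setminus\{\rho_f\}$ we have $Z_\gamma V=0$. Outside $\mathcal C$ we have $Z_\gamma V=(1-\psi)Z_gW\le0$. Hence, off $\rho_f$,
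$$\dot V=Z_\gamma V-\kappa|b_V|^2\le0.\tag{13}$$

Suppose that a solution has a limit point other than $\rho_f$. Along the solution, $V$ is monotone and bounded. Both $V$ and the flow are smooth near the limit point, so $V$ is constant on a piece of trajectory through it. By (13), $b_V=0$ and $Z_\gamma V=0$ on this piece. It is therefore a piece of trajectory of $Z_\gamma$.

The piece cannot meet $\mathcal N'$, since Lemma 1 would give a critical point of $V$. So it lies outside $\mathcal C$, where $V=W$. There $b_W=0$ implies $\gamma=g$. By (P) the piece lies in $\Sigma\subset\mathcal C$, a contradiction. Since $\mathcal O$ is compact, the solution tends to $\rho_f$. □

The target is not Lyapunov stable, because stability together with global convergence would make $\mathcal O$ contractible. However, by compactness and continuous dependence, for each $\varepsilon>0$ all solutions have entered the Hilbert–Schmidt ball of radius $\varepsilon$ around $\rho_f$ by one common time. If the field is frozen at $u^f$ once the state is in this ball, the state stays in it.

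We now turn to the obstruction. It needs no assumption on the Hamiltonians.

**Theorem 2:** Let a continuous feedback $u$ take its values in a convex set $\Omega\subset\mathbb R^r$.

(a) If $r=1$, or if some gap is open throughout $\Omega$, the closed loop has at least two rest points. Thus $u$ is not globally convergent.

(b) If all gaps are open throughout $\Omega$, it has at least $N!/(d_1!d_2!\cdots)$ rest points, where $d_1,d_2,\dots$ are the eigenvalue multiplicities of $\rho_f$.

**Proof:** Let $r=1$. By Rellich's theorem, $H(t)$ has an orthonormal eigenbasis that depends continuously on $t\in\mathbb R$. Two different arrangements of the eigenvalues of $\rho_f$ in this basis give continuous curves $\rho^1(t)\ne\rho^2(t)$ commuting with $H(t)$.

Since $u$ is bounded, each equation $t=u(\rho^a(t))$ has a solution $t_a$, and $\rho^a(t_a)$ is a rest point. If these two rest points coincided, then $t_1=t_2$, which is impossible.

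Now let $r$ be arbitrary. Deform $u$ linearly to a constant in $\Omega$, and then perturb the constant Hamiltonian slightly to make its spectrum simple. This gives a homotopy of vector fields $-i[K_\tau(\rho),\rho]$. Every gap that is open on $\Omega$ remains open for all $K_\tau(\rho)$.

For each such gap $j$, let $\Pi_j$ project onto the lowest $j$ levels of $K_\tau(\rho)$. Label each zero by the numbers $\operatorname{tr}(\Pi_j\rho)$. They are continuous in $(\tau,\rho)$, and at a zero each is a sum of $j$ eigenvalues of $\rho_f$. So the labels split the compact zero set of the homotopy into finitely many open and closed classes. The total index of each class is independent of $\tau$.

At the end of the homotopy, the zeros are the arrangements of the eigenvalues of $\rho_f$ in one basis. By (4), each has an invertible skew-symmetric linearization, hence index $+1$. Every label that occurs there therefore also occurs for the feedback $u$.

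One open gap gives at least two labels, because the $j$ largest and the $j$ smallest eigenvalues of $\rho_f$ have different sums. If all gaps are open, the labels distinguish all arrangements. □

The next theorem shows that, generically, there is no other obstruction for a stationary target.

**Theorem 3:** Let $N\ge3$ and $r\ge3$. Suppose that every nonzero real combination of $H_1,H_2,H_3$ has simple spectrum. Then, for almost every $H_0$, the following are equivalent for every target $\rho_f\ne I/N$.

(a) There is a globally convergent continuous feedback.

(b) The target is stationary, and each of the $N-1$ gaps closes.

When (b) holds, the feedback can be chosen smooth off $\rho_f$, with unique solutions. It can be chosen smooth everywhere if some equilibrium $(\rho_f,u^f)$ is regular. The equilibria that are not regular have codimension at least two in $\mathcal E$.

**Proof:** The limit of a solution of a continuous vector field is a rest point. So (a) implies (b) by Theorem 2. For the converse we need two propositions.

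**Proposition 1:** For any system, if all gaps close, then $\mathcal E$ is connected.

**Proof:** Consider the pairs formed by $u\in\mathbb R^r$ and an orthonormal eigenbasis of $H(u)$ ordered by energy. The projection of this set onto $\mathbb R^r$ is proper, and its fibers are products of unitary groups. Hence the set is connected.

Each arrangement of the eigenvalues of $\rho_f$ maps it onto a connected subset of $\mathcal E$, and these subsets cover $\mathcal E$. Where gap $j$ closes, the subsets for two arrangements that differ by the transposition $(j,j+1)$ meet. These transpositions generate all permutations. □

**Proposition 2:** Under the hypotheses of Theorem 3, the following hold for almost every $H_0$ and every orbit $\mathcal O$. The set $\mathcal E$ is an $r$-dimensional manifold, and its nonregular part has dimension at most $r-2$. Conditions i) and ii) hold at $u^0=0$, and all equilibria $(p,0)$ are regular.

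**Proof:** Orbits with the same eigenvalue multiplicities are equivariantly diffeomorphic. There are finitely many types, so we may fix $\mathcal O$.

We first show that $h_{jl}$ and $h_{j'l'}$ are independent in a generic orthonormal basis, for any two distinct ordered off-diagonal pairs. Their first $2\times2$ minor is, as a function of the basis, a matrix coefficient of $SU(N)$ on $\Lambda^2\mathfrak{sl}_N$. It pairs the wedge of two matrix units with the wedge of the traceless parts of $H_1$ and $H_2$. Both bivectors are nonzero and decomposable.

For $N\ge3$,
$$\Lambda^2\mathfrak{sl}_N=\mathfrak{sl}_N\oplus Y\oplus Y^*,$$
with three inequivalent irreducible summands (Onishchik & Vinberg, 1990). The nonzero elements of the first are the forms $\operatorname{tr}(Z[\cdot,\cdot])$. These have rank at least $2N-2\ge4$, so they are not decomposable. Each of our bivectors therefore has a nonzero component in $Y$ or $Y^*$. The Hermitian one has both, since Hermitian conjugation fixes it and exchanges these summands. By Schur orthogonality the minor is not identically zero.

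Let $\mathcal Y$ be the manifold of commuting pairs $(\rho,K)$, with $\rho\in\mathcal O$ and $K$ Hermitian. It has dimension $N^2$. It is the image of the space of orthonormal bases modulo phases and eigenvalue lists $\lambda\in\mathbb R^N$, which also has dimension $N^2$. Regularity of an equilibrium depends only on $(\rho,H(u))\in\mathcal Y$.

Call an equality $\lambda_j-\lambda_l=\lambda_{j'}-\lambda_{l'}$ between distinct ordered off-diagonal pairs a *resonance*. By (4), the linearization is controllable if the vectors $h_{jl}$ with equal frequencies are independent. Three equal frequencies require two independent resonances, since three distinct vectors $e_j-e_l$ have equal length and cannot be collinear. A nonregular pair therefore satisfies one of the following conditions.

1. There are two independent resonances. This has codimension two.
2. There is a resonance, and two of the vectors $h_{jl}$ are dependent. These are separate proper conditions on $\lambda$ and on the basis, so the codimension is at least two.
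3. Some $h_{jl}$ vanishes. Then $\phi_l$ lies on one of the finitely many eigenlines of $H_1$, or $\phi_j$ lies in a complex hyperplane of $\phi_l^\perp$. The codimension is at least two.
4. $\operatorname{rank}B\le2$. Then $\rho$ commutes with a nonzero combination of $H_1,H_2,H_3$. Each direction in $\mathbb{RP}^2$ allows finitely many $\rho$, so the codimension is at least $n-2\ge2$.

The set $\mathcal E$ is the fiber over $H_0$ of the map
$$\mathbb R^r\times\mathcal Y\ni(u,\rho,K)\longmapsto K-\sum_ku_kH_k.$$
By Sard's theorem, almost every fiber is an $r$-dimensional manifold. The nonregular set is semialgebraic of dimension at most $r+N^2-2$, so it meets almost every fiber in dimension at most $r-2$. Its slice $u=0$ misses almost every fiber.

Finally, a generic $H_0$ has no resonance, and in its eigenbasis $h_{jl}$ and $h_{lj}=\overline{h_{jl}}$ are independent. These are conditions i) and ii). □

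Assume (b). By the two propositions, $\mathcal E$ is a connected manifold, and its nonregular part is a closed semialgebraic subset of codimension at least two. The regular equilibria are therefore connected and dense in $\mathcal E$. Thus i)–iii) hold, and Theorem 1 gives (a) with the stated smoothness. □

**Corollary:** Let $N\ge3$ and $r\ge1$. For almost every $(H_0,\dots,H_r)$, statements (a) and (b) of Theorem 3 are equivalent for every target $\rho_f\neq I/N$. If $r\le2$, both are false for almost every system.

**Proof:** Hermitian matrices with a repeated eigenvalue form a cone of codimension three (von Neumann & Wigner, 1929). If $r\le2$, a generic family $H(u)$ misses this cone, and Theorem 2 applies. If $r\ge3$, the directions in the span of $H_1,H_2,H_3$ form a two-parameter family. It generically misses the cone, and Theorem 3 applies. □

## 5. Examples

The following examples are verified exactly, without simulation.

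*One control.* The system studied by Cong, Meng and Liu (2012) is
$$H_0=\begin{bmatrix}0.3&0&0\\0&0.6&0\\0&0&0.9\end{bmatrix},\qquad H_1=\begin{bmatrix}0&1&1\\1&0&0\\1&0&0\end{bmatrix}.\tag{14}$$
For $u\ne0$, the numbers $0.6$ and $0.9$ strictly separate the eigenvalues of $H(u)$. So no gap closes. By Theorem 2, every continuous feedback has at least three rest points among the pure states. This is consistent with convergence from the particular initial state simulated in that paper.

*A spin in a three-axis field.* Let $H_1,H_2,H_3$ be the spin matrices $J_x,J_y,J_z$ in dimension $N\ge3$. Their nonzero combinations have simple spectrum.

Every gap closes, whatever $H_0$ is. We recall the Chern number argument (Berry, 1984; Bruno, 2006). If gap $j$ were always open, the lowest $j$ levels would define a trivial bundle over $\mathbb R^3$. On a large sphere this bundle is isomorphic to the corresponding bundle for $u\cdot J$. Up to sign, its Chern number is
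$$\sum_{a=0}^{j-1}(N-1-2a)=j(N-j)\ne0,$$
a contradiction.

Hence, for almost every $H_0$, every stationary target other than $I/N$ has a globally convergent feedback. The same holds for control Hamiltonians close to the spin matrices. In every dimension $N\ge3$, three is therefore the least number of controls that achieves the objective on a set of systems of positive measure.

*Three controls with open gaps.* The Hamiltonian
$$H(u)=\begin{bmatrix}0&u_1+iu_2&u_3+i\\u_1-iu_2&0&0\\u_3-i&0&0\end{bmatrix}\tag{15}$$
has eigenvalues $0$ and $\pm\sqrt{1+|u|^2}$. A change of size $\delta$ in $H_0,\dots,H_3$ moves them by $O(\delta\sqrt{1+|u|^2})$. So the gaps stay open for all nearby systems, and none of these systems has a globally convergent feedback. Almost all of them are strongly regular and fully connected, and hence controllable.

## 6. Conclusion

For generic closed quantum systems with at least three levels and unconstrained fields, the objective of convergence from every initial state has a spectral answer. A continuous feedback achieves it, for a target other than the maximally mixed state, exactly when the target is stationary and all adjacent levels cross. An open gap forces an unwanted rest point under every continuous feedback. When all gaps close, a suitable perturbation allows all the unwanted rest points to be moved into the target.

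The resulting feedback is bounded but need not be small, and the target is attractive without being stable. The obstruction holds for all systems. Sufficiency is proved under conditions i)–iii) and remains open outside them, for example for real symmetric Hamiltonians with two controls.
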